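# Real Replica Numbers in the Multi-Layer Generalized Linear Model: A Proof of the Replica Method and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The replica analysis of the multi-layer generalized linear model (ML-GLM) evaluates the $\tau$-th moment of the likelihood at integer $\tau$, assumes a symmetric saddle point, and continues the result to $\tau$ near zero. Existing proofs confirm the final free energy but bypass these steps. This paper justifies the steps themselves, at any depth, for bounded signals and arbitrary activations with Gaussian pre-activation noise. The replica symmetric formula is shown to be exact at every real $\tau>0$, and the large-system limit is shown to commute with differentiation at zero. For finite, strictly positive output channels, the formula also holds on an interval of negative $\tau$ if the fixed point equations have a unique, non-degenerate solution. In contrast, for every $\tau\in(-1,0)$ there is a model in which it fails. The main tool is a decoupling principle for moments, valid for a Gaussian matrix followed by an arbitrary channel. It also yields exact error exponents for large MIMO channels with binary inputs.

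## I. Introduction

An ML-GLM passes a random vector through $L$ known random matrices $\boldsymbol H=(H^{(1)},\dots,H^{(L)})$, each followed by a random componentwise activation, and outputs a vector $\boldsymbol y$ [2]. Zhang, Zou and Yang [1] analyzed minimum mean square error estimation in this model, extending the work of Tanaka [3] and of Guo and Verdú [4] on the linear channel. Their calculation is built on

$$
\mathcal F_N(\tau)=\frac1N\log \mathbb E\big[\mathcal P(\boldsymbol y|\boldsymbol H)^{\tau}\big]. \tag{1}
$$

Up to the factor $-\tau/N$, this is a conditional Rényi entropy of order $1+\tau$. Three steps are taken on trust. The saddle point at integer $\tau$ is assumed to be replica symmetric. The resulting expression is assumed to hold for real $\tau$ near zero. Finally, the limit $N\to\infty$ is exchanged with the derivative at $\tau=0$. The authors of [1] describe the second step as an open problem, and note that no general condition for the first is known.

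The end product, $\lim_N\mathcal F_N'(0)$, has been established by other means for the linear model [5], [6], for one layer [7], for two layers [8], and for any depth with smooth activations [9]. These works do not determine (1) at any $\tau\ne0$. Real moments are understood for the Sherrington–Kirkpatrick model [10] and the random energy model [11], [12], and there has been recent progress on non-convex spin glasses [13], [14]. The Hamiltonians of those models are linear in the disorder, whereas the log-likelihood of an ML-GLM is not.

The findings of this paper are as follows.

- A Gaussian matrix decouples an i.i.d. input from an arbitrary downstream channel, at every real $\tau>0$ (Theorem 1).
- At any depth, the replica symmetric formula gives the limit of (1) for all $\tau>0$, and its derivative at zero gives the limiting log-likelihood (Theorems 2 and 3).
- The formula continues to negative $\tau$ under a condition on the fixed point equations. No $\tau\in(-1,0)$ admits an unconditional statement (Theorem 4).
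- Gallager's function of a large, possibly quantized, MIMO channel has a scalar formula. For binary inputs there is a matching converse (Theorem 5).

## II. System Model and Problem Formulation

Fix $L\ge1$, $\sigma>0$ and $\alpha_1,\dots,\alpha_{L+1}>0$, and put $N_\ell=\lceil\alpha_\ell N\rceil$. The matrices $H^{(\ell)}\in\mathbb R^{N_{\ell+1}\times N_\ell}$ have independent $\mathcal N(0,1/N)$ entries. The input $x^{(1)}$ is i.i.d. with law $\mathcal P_X$ on $[-1,1]$. Layer $\ell$ forms

$$
u^{(\ell)}=H^{(\ell)}x^{(\ell)}+\sigma\eta^{(\ell)},
$$

where $\eta^{(\ell)}$ is standard Gaussian. For $\ell<L$, it then draws $x_i^{(\ell+1)}\sim K_{\ell+1}(\cdot|u_i^{(\ell)})$ independently. Here $K_{\ell+1}$ is any Markov kernel into $[-1,1]$, so signs and quantizers are allowed. Other bounded ranges and layer-dependent variances are covered by rescaling.

The observations $y_i$ are drawn independently with density $k(\cdot|u_i^{(L)})$ with respect to $\nu$, which is Lebesgue measure or counting measure on a finite subset of $\mathbb R$. We assume that $k$ is bounded and that $\int y^2k(y|u)\,\nu(dy)\le C(1+u^2)$.

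Throughout, $n=1+\tau$, and $\gamma_b$ is the centered Gaussian density of covariance $bI$. The symbols $\xi,\zeta$ denote independent standard Gaussian variables or vectors, and $c,C$ denote positive constants. For

$$
p=(\rho,q),\quad 0\le q\le\rho,\qquad\qquad \theta=(\lambda,r)\in\mathbb R\times[0,\infty),
$$

put $[\theta,p]=\frac n2\lambda\rho+\frac{n\tau}2rq$. With $b=\sigma^2+\rho-q$, define

$$
X_\ell=\int du\,\gamma_b(u-\sqrt q\,\xi)\int K_\ell(dx|u)\,e^{\sqrt r\zeta x+(\lambda-r)x^2/2},\qquad \psi_\ell(p,\theta)=\log\mathbb EX_\ell^n. \tag{2}
$$

For $\ell=1$ take $K_1=\mathcal P_X$, so that $p$ plays no role. For $\ell=L+1$ replace the inner integral by $k(y|u)$ and include $\int\nu(dy)$ in $\mathbb E$, so that $\theta$ plays no role.

Let $\mathcal D\subset\mathbb R^{4L}$ be the cone of tuples $S=(p_\ell,\theta_\ell)_{\ell\le L}$. The replica symmetric potential is

$$
\Phi_\tau(S)=\sum_{\ell=1}^{L+1}\alpha_\ell\,\psi_\ell(p_{\ell-1},\theta_\ell)-\sum_{\ell=1}^L[\theta_\ell,p_\ell]. \tag{3}
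$$

For any partition function $Z$, write $\langle\cdot\rangle$ for the average under its normalized integrand, and put $\hat{\mathbb E}[\,\cdot\,]=\mathbb E[Z^n\,\cdot\,]/\mathbb EZ^n$. Superscripts $1,2,\dots$ label independent samples from $\langle\cdot\rangle$. Variances under $\langle\cdot\rangle$ and $\hat{\mathbb E}\langle\cdot\rangle$ are denoted by $\operatorname{var}$ and $\operatorname{Var}$.

With $g=(u-\sqrt q\xi)/b$ in (2), the fixed point equations are

$$
p_\ell=\alpha_\ell\big(\hat{\mathbb E}\langle x^2\rangle_\ell,\ \hat{\mathbb E}\langle x\rangle_\ell^2\big),\qquad
\theta_\ell=\alpha_{\ell+1}\big(\hat{\mathbb E}\langle g^2-b^{-1}\rangle_{\ell+1},\ \hat{\mathbb E}\langle g\rangle_{\ell+1}^2\big). \tag{4}
$$

We abbreviate them as $S=\Gamma_\tau(S)$. By Lemma 1 below, for $\tau\neq0$ they say that $\Phi_\tau$ is stationary. At $\tau=0$, backward induction gives $\lambda_\ell=0$ for all $\ell$. Up to normalization, (4) then becomes the system of [1], [2], and $1/r_1$ is the effective noise variance of [1].

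We record the regularity needed later. For $\ell\le L$, the quantities $X_\ell$, $1/X_\ell$ and all derivatives of $X_\ell$ in its two Gaussian fields are at most $Ce^{C|\zeta|}$, locally uniformly in the parameters. By Gaussian integration by parts, $\psi_\ell$ and its averages in (4) are smooth in $(\tau,S)$, up to the boundary of $\mathcal D$. The same holds for $\ell=L+1$ if the alphabet is finite and $\inf k>0$.

For a general output and $\tau\ge0$, use $X\le\sup k$ and $X\log(1/X)\le|y|X+e^{-|y|}$. Dominated convergence shows that $\psi_{L+1}$ is $C^1$ in $(\tau,p)$ and that $\Gamma_\tau(S)$ is jointly continuous. Solutions of (4) are bounded, locally uniformly in $\tau$ and the $\alpha_\ell$, because $\rho_\ell\le\alpha_\ell$ and the $\theta_\ell$ follow from the $p_\ell$ by backward recursion.

The problem is to decide when (3) gives the limit of (1). We begin with a single weighting layer.

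## III. Asymptotic Analysis for One Weighting Layer

### A. Result for an Arbitrary Downstream Channel

Let $W\ge0$ be a function on $\mathbb R^M$ that depends measurably on a parameter in a $\sigma$-finite measure space, and let $\mathbb E$ include integration over this parameter. Independently of it, take i.i.d. random probability measures $\mu_1,\dots,\mu_{N_1}$ on $[-1,1]$ and an independent $M\times N_1$ matrix $H$ of i.i.d. $\mathcal N(0,1/N)$ entries. Set

$$
\psi(\theta)=\log\mathbb E\Big[\int e^{\sqrt r\zeta x+(\lambda-r)x^2/2}\mu_1(dx)\Big]^n,\qquad
G(p)=\frac1N\log\mathbb E\big[(W*\gamma_{\sigma^2+\rho-q})(\sqrt q\,\xi)\big]^n .
$$

Here and below, powers are taken inside the expectation.

**Theorem 1 (Decoupling of moments).** *Let $\tau>0$. Suppose that $M,N_1\le C_0N$, that $\sup_u\mathbb EW(u)^n\le e^{C_0N}$, and that $G(0)\ge-C_0$. Then*

$$
\frac1N\log\mathbb E\Big[\int(W*\gamma_{\sigma^2})(Hx)\prod_i\mu_i(dx_i)\Big]^n
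=\max_p\inf_\theta\Big\{G(p)+\frac{N_1}N\psi(\theta)-[\theta,p]\Big\}+O(N^{-1/6}). \tag{5}
$$

*The error bound depends only on $\tau$, $\sigma$ and $C_0$.*

*Remark 1:* On the right of (5), the input sees a scalar Gaussian channel and $W$ sees white Gaussian input. No product structure, smoothness or concentration is required of $W$. This is what permits induction on the depth.

*Remark 2:* The proof adds the columns of $H$ one at a time. This gives a Hamilton–Jacobi equation whose Hamiltonian $\psi$ is convex, whatever $W$ is. Hamilton–Jacobi equations were applied to the ML-GLM at $\tau=0$ in [9]. The use of an adaptive path with a Jacobian bound is due to Barbier and Macris [15].

### B. Cavity Analysis, Part 1: Controlling the Overlaps

Consider two kinds of partition function, built from a random measure $\mu$ on $\mathbb R^d$:

$$
\text{(E)}\ \ Z(w,b)=\int e^{w\cdot x+b|x|^2/2}\mu(dx),\ \ g=x;\qquad
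\text{(K)}\ \ Z(w,b)=\int\gamma_b(u-w)\,\mu(du),\ \ g=\frac{u-w}b .
$$

Put $m=\langle g\rangle$ and $\Sigma=\langle gg^{\mathsf T}\rangle-mm^{\mathsf T}$. For a constant $b_0$, let $\Lambda(\rho,q)=\log\mathbb EZ(\sqrt q\xi,\,b_0+\rho-q)^n$.

**Lemma 1.** *Whenever differentiation under $\mathbb E$ is justified, in case (E) we have $\partial_\rho\Lambda=\frac n2\hat{\mathbb E}\langle|g|^2\rangle$, $\partial_q\Lambda=\frac{n\tau}2\hat{\mathbb E}|m|^2$, and*

$$
\begin{aligned}
(s\partial_\rho+t\partial_q)^2\Lambda={}&\operatorname{Var}\Big(\frac{ns}2\langle|g|^2\rangle+\frac{n\tau t}2|m|^2\Big)\\
&+n\,\hat{\mathbb E}\operatorname{var}\Big(\frac s2|g|^2+\tau t\,m\cdot g\Big)+\frac{n\tau t^2}2\hat{\mathbb E}\|\Sigma\|_F^2 .
\end{aligned} \tag{6}
$$

*In case (K), with $b$ bounded below, $\partial_\rho\Lambda$ has the additional term $-nd/(2b)$. Also, (6) holds with an error of at most $C(s^2+t^2)(d+\hat{\mathbb E}\langle|g|^2\rangle)$.*

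*Proof.* In both cases $\partial_bZ=\frac12\Delta_wZ$. Under the expectation, $\partial_\rho$ acts as $\partial_b$ and $\partial_q$ acts as $\mathsf D=\frac12\Delta_w-\partial_b$. For $f=\log Z$ we have $\mathsf Df=-\frac12|\nabla f|^2$. Hence

$$
\mathsf DZ^n=\tfrac{n\tau}2Z^n|\nabla f|^2,\qquad
\mathsf D\big(Z^n|\nabla f|^2\big)=Z^n\Big(\tfrac{n\tau}2|\nabla f|^4+\|\nabla^2f\|_F^2+2\tau\,\nabla f^{\mathsf T}\nabla^2f\,\nabla f\Big).
$$

In both cases $\nabla f=m$. In case (E),

$$
\partial_bf=\tfrac12\langle|g|^2\rangle,\quad \nabla^2f=\Sigma,\quad \nabla\partial_bf=\tfrac12\langle(g-m)|g|^2\rangle,\quad \partial_b^2f=\tfrac14\operatorname{var}|g|^2 .
$$

Substitution gives (6). In case (K), these four expressions acquire the respective extra terms $-d/(2b)$, $-I/b$, $-m/b$ and $d/(2b^2)-\langle|g|^2\rangle/b$. ∎

All three terms of (6) are nonnegative when $\tau>0$. They control the overlap, since

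$$
\operatorname{Var}(g^1\!\cdot g^2)=\operatorname{Var}|m|^2+2\,\hat{\mathbb E}\,m^{\mathsf T}\Sigma m+\hat{\mathbb E}\|\Sigma\|_F^2 . \tag{7}
$$

For $\tau>0$ we take gradients on $\mathbb R^2$ with respect to the inner product $[\cdot,\cdot]$. Lemma 1 shows that $0\preceq\nabla^2\psi\preceq C$, and that $\nabla\psi$ takes values in the triangle $\mathbb T=\{0\le q\le\rho\le1\}$.

### C. Cavity Analysis, Part 2: Computing the Moment

Let $h_i/\sqrt N$ be the columns of $H$. For $p\in D=(C_0+1)\mathbb T$ and $b=\sigma^2+\rho-q$, define

$$
Z_j=\int(W*\gamma_b)\Big(\sqrt q\,\xi+\sum_{i\le j}\frac{h_ix_i}{\sqrt N}\Big)\prod_{i\le j}\mu_i(dx_i),\qquad F_j(p)=\frac1N\log\mathbb EZ_j^n .
$$

Then $F_0=G$, and $F_{N_1}(0)$ is the left side of (5). Each $Z_j$ is of type (K). Differentiation is justified because, near $(w,b)$, the derivatives of $Z^n$ are dominated by a multiple of $Z(w,2b)^n$, whose integral is bounded in $w$. Put $v=g/\sqrt N$ and

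$$
V_j(p)=\operatorname{Var}|v|^2+\operatorname{Var}(v^1\!\cdot v^2).
$$

**Step 1: A priori bounds.** Averaging $Z_j$ over $\xi$, $H$ and the $\mu_i$ gives a mixture of values $(W*\gamma_s)(0)$ with $\sigma^2\le s\le C$. Since $\gamma_s\ge e^{-CN}\gamma_{\sigma^2}$, Jensen's inequality gives $\mathbb EZ_j^n\ge e^{-CN}$.

By Minkowski's inequality, the $L^n$ norm of $Z_j\langle e^{b|g|^2/4}\rangle$ is at most $2^{M/2}e^{C_0N/n}$. Hölder's inequality then gives $\hat{\mathbb E}\langle e^{b|g|^2/4}\rangle\le e^{CN}$. Consequently

$$
\hat{\mathbb E}\langle e^{t|v|^2}\rangle\le e^{Ct}\qquad(0\le t\le cN). \tag{8}
$$

Lemma 1 and (7) now yield $|\nabla F_j|\le C$, $\nabla^2F_j\succeq-C$ and $NV_j\le C(\operatorname{tr}\nabla^2F_j+C)$. By the divergence theorem,

$$
\int_D\|\nabla^2F_j\|\,dp\le C,\qquad\int_DV_j\,dp\le\frac CN . \tag{9}
$$

**Step 2: Adding a column.** We claim that

$$
\big|N(F_{j+1}-F_j)-\psi(\nabla F_j)\big|\le C\,(V_j+N^{-1})^{1/4}. \tag{10}
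$$

Write $\bar v=\langle v\rangle$ and $s=\hat{\mathbb E}\langle|v|^2\rangle$, so that $\nabla F_j=(\lambda,r)=(s-M/(Nb),\ \hat{\mathbb E}|\bar v|^2)$. With $h=h_{j+1}$ and $\mu=\mu_{j+1}$, compare

$$
X=\frac{Z_{j+1}}{Z_j}=\int\langle e^{xh\cdot v}\rangle\,e^{-x^2|h|^2/(2Nb)}\mu(dx),\qquad
X'=\int e^{xh\cdot\bar v+x^2(\lambda-|\bar v|^2)/2}\mu(dx).
$$

Under the tilt by $Z_j^n$, both have bounded moments of every fixed order, by (8). Replacing $|h|^2$ by $M$ changes $X$ by $O(N^{-1/2})$ in $L^2$. Next,

$$
\begin{aligned}
&\mathbb E_h\Big(\langle e^{xh\cdot v}\rangle-e^{xh\cdot\bar v+x^2(s-|\bar v|^2)/2}\Big)^2\\
&\qquad=\big\langle e^{x^2|v^1+v^2|^2/2}\big\rangle-2\big\langle e^{x^2(|v|^2+s+2v\cdot\bar v)/2}\big\rangle+e^{x^2(s+|\bar v|^2)} .
\end{aligned}
$$

Each exponent on the right is within $C\sqrt{V_j}$ of $x^2(s+r)$ in $L^2$. By (8), $\|X-X'\|_2\le C(V_j+N^{-1})^{1/4}$, and the same bound holds for the difference of the $n$-th moments.

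Finally, $\mathbb E_{h,\mu}X'^n=e^{\psi(\lambda,|\bar v|^2)}$, whose mean is $e^{\psi(\lambda,r)}+O(\sqrt{V_j})$. These moments are bounded below by Jensen's inequality, so taking logarithms proves (10).

**Step 3: Lower bound.** Put $I(\pi)=\sup_\theta\{[\theta,\pi]-\psi(\theta)\}$ and $\varepsilon=N^{-1/6}$. Let $\omega_{N_1}$ be uniform on $\varepsilon\mathbb T$. Given maps $\pi_j:D\to\mathbb T$, set

$$
\omega_j=\omega_{j+1}+\pi_j(\omega_{j+1})/N,\qquad j=N_1-1,\dots,0 .
$$

These points stay in $D$. If their densities are at most $C\varepsilon^{-2}$, then by (9) the right side of (10), evaluated at $\omega_{j+1}$, has mean $O(\varepsilon)$.

First take $\pi_j\equiv\pi$ with $I(\pi)<\infty$, so that the density bound is immediate. Insert $\psi(\nabla F_j)\ge[\nabla F_j,\pi]-I(\pi)$ in (10). The Taylor remainder of $F_j$ between $\omega_{j+1}$ and $\omega_j$ has mean $O(N^{-2}\varepsilon^{-2})$ by (9). Summing over $j$ gives

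$$
F_{N_1}(0)\ge G\Big(\frac{N_1}N\pi\Big)-\frac{N_1}NI(\pi)-C\varepsilon .
$$

**Step 4: Upper bound.** Now take $\pi_j=\nabla\psi(\nabla F_j)$. Each step of the recursion is injective for large $N$. Indeed, suppose two points have the same image, and let $\delta\omega,\delta\theta,\delta\pi$ be the differences of the points, of $\nabla F_j$ and of $\pi_j$. Then $\delta\pi=-N\delta\omega$, and the two Hessian bounds give

$$
|\delta\pi|^2\le C[\delta\theta,\delta\pi]=-CN[\delta\theta,\delta\omega]\le C'|\delta\pi|^2/N,
$$

so the points coincide.

The Jacobian matrix of a step is the identity plus $AB/N$, where $0\preceq A\preceq C$ and $B\succeq-C$. The matrix $AB$ has the eigenvalues of $A^{1/2}BA^{1/2}$, so the determinant is at least $(1-C/N)^2$. The density bound follows.

For this choice, $\psi(\nabla F_j)=[\nabla F_j,\pi_j]-I(\pi_j)$, and the Taylor remainder is at least $-C/N^2$. Thus $F_{N_1}(0)$ is at most the mean of

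$$
G\Big(\frac1N\sum_j\pi_j\Big)-\frac1N\sum_jI(\pi_j)+C\varepsilon .
$$

By convexity of $I$, this matches the supremum over $\pi\in\mathbb T$ in Step 3. Since $I$ is lower semicontinuous, and infinite when $\rho>1$, this proves (5). ∎

## IV. Asymptotic Analysis for the $L$-Layer Case

### A. Results for the ML-GLM

**Theorem 2 (Positive replica numbers).** *For every real $\tau>0$,*

$$
\mathcal F(\tau):=\lim_{N\to\infty}\mathcal F_N(\tau)=\max_{p_1,\dots,p_L}\ \inf_{\theta_1,\dots,\theta_L}\Phi_\tau=\max_{S=\Gamma_\tau(S)}\Phi_\tau(S).
$$

**Theorem 3 (Exchange of limits).** *As $N\to\infty$, $N^{-1}\log\mathcal P(\boldsymbol y|\boldsymbol H)$ converges in $L^1$ to*

$$
f_*:=\lim_{\tau\downarrow0}\frac{\mathcal F(\tau)}\tau=\max_{S=\Gamma_0(S)}\Big\{\sum_{\ell=1}^{L+1}\alpha_\ell\,\mathbb E[X_\ell\log X_\ell]-\frac12\sum_{\ell=1}^Lq_\ell r_\ell\Big\}. \tag{11}
$$

**Theorem 4 (Negative replica numbers).**

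*(a) Suppose that the output alphabet is finite and $\inf k>0$. Suppose also that $\Gamma_0$ has exactly one fixed point $S_0$, and that $1$ is not an eigenvalue of its Jacobian there. Then there is $\tau_0>0$ such that, for $|\tau|<\tau_0$, (4) has a unique solution $S_\tau$ and*

$$
\lim_{N\to\infty}\mathcal F_N(\tau)=\Phi_\tau(S_\tau).
$$

*This limit is continuously differentiable in $\tau$.*

*(b) For every $\tau\in(-1,0)$ there is a one-layer model, with binary input, binary output and $\inf k>0$, for which*

$$
\limsup_{N\to\infty}\mathcal F_N(\tau)<\inf_{S=\Gamma_\tau(S)}\Phi_\tau(S).
$$

*Remark 3:* At integer $\tau$, Theorem 2 shows that the replica symmetric ansatz gives the correct value. At other $\tau$ it specifies the correct continuation: continue the potential, then optimize.

*Remark 4:* In [1], the derivative in $\tau$ is evaluated at a saddle point found at $\tau=0$. The function $\Phi_0$ does not depend on $(q_\ell,r_\ell)$, so its stationarity alone does not locate that point. Theorem 3 supplies the selection rule. It also gives the free energy of [8], [9] for non-smooth activations under the present noise assumption.

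*Remark 5:* Suppose the limit $\mathcal F$ is differentiable at $\tau$. By exponential tilting, $N^{-1}\log\mathcal P(\boldsymbol y|\boldsymbol H)$ then lies near $\mathcal F'(\tau)$ with large deviation rate $\tau\mathcal F'(\tau)-\mathcal F(\tau)$. Theorem 2 concerns upper deviations, and Theorem 4(a) adds lower ones.

### B. Proof of Theorem 2

**Step 1: Removing the layers.** Let $W_\ell(u)$ be the density of $\boldsymbol y$ given $u^{(\ell)}=u$ and the later matrices. Its parameter consists of those matrices and of $\boldsymbol y$, the latter integrated against $\nu^{\otimes N_{L+1}}$.

This density is at most $e^{CN}$, which gives the upper hypothesis of Theorem 1. The density $(W_\ell*\gamma_{\sigma^2})(0)$ gives mean mass at least $1/2$ to a ball $|\boldsymbol y|^2\le CN$, whose measure is at most $e^{C'N}$. Hölder's inequality gives the lower hypothesis.

Apply Theorem 1 to the first layer. For $\ell<L$, the function $G(p)$ associated with $W_\ell$ is itself the left side of (5) for $W_{\ell+1}$, with

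$$
\mu_i=\int K_{\ell+1}(\cdot|u)\,\gamma_{\sigma^2+\rho-q}(u-\sqrt q\,\xi_i)\,du .
$$

For $\ell=L$ it equals $(N_{L+1}/N)\psi_{L+1}(p)$. The errors are uniform in $p$, and each $\theta_\ell$ occurs in its own group of terms of (3). Iterating therefore gives $\mathcal F_N(\tau)=\max\inf\Phi_\tau+O(N^{-1/6})$, with $N_\ell/N$ in place of $\alpha_\ell$.

**Step 2: The optimum is a fixed point.** Put $G_{L+1}=\alpha_{L+1}\psi_{L+1}$ and

$$
I_\ell(p|p')=\sup_\theta\{[\theta,p]-\alpha_\ell\psi_\ell(p',\theta)\},\qquad G_\ell(p')=\max_p\{G_{\ell+1}(p)-I_\ell(p|p')\}.
$$

The maxima exist by upper semicontinuity on $\alpha_\ell\mathbb T$. By Lemma 1, $\psi_\ell(p',\theta)$ is nondecreasing in $q'$, and hence so is $G_\ell$.

We prove the following by backward induction. For each $p_{\ell-1}$, the value $G_\ell(p_{\ell-1})$ is attained at a solution of the equations (4) of index at least $\ell$. Moreover, $G_\ell$ is touched from below at $p_{\ell-1}$ by a $C^1$ function with gradient $\alpha_\ell\nabla_p\psi_\ell(p_{\ell-1},\theta_\ell)$. The case $\ell=L+1$ is trivial.

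Choose a maximizer $p_\ell$ with the largest $q_\ell$. Let $\underline G$ touch $G_{\ell+1}$ from below at $p_\ell$, and set

$$
\theta_\ell=\nabla\underline G(p_\ell),\qquad p^\circ(p')=\alpha_\ell\nabla_\theta\psi_\ell(p',\theta_\ell),\qquad p^\circ=p^\circ(p_{\ell-1}).
$$

The first identity is the second equation of (4). Abbreviate $I=I_\ell(\cdot|p_{\ell-1})$. Since $p_\ell$ maximizes $\underline G-I$ and $I$ is convex, we have $[\theta_\ell,p^\circ-p_\ell]\le I(p^\circ)-I(p_\ell)$. Also, $I(p^\circ)=[\theta_\ell,p^\circ]-\alpha_\ell\psi_\ell(p_{\ell-1},\theta_\ell)$.

It follows that $\theta_\ell$ attains the supremum defining $I(p_\ell)$. The optimality conditions read

$$
\rho^\circ=\rho_\ell,\qquad q^\circ\ge q_\ell,\qquad r_\ell(q^\circ-q_\ell)=0 .
$$

Thus $I(p^\circ)=I(p_\ell)$, and by monotonicity $p^\circ$ is also a maximizer. The choice of $p_\ell$ forces $p^\circ=p_\ell$, which is the first equation of (4). The induction is completed by the touching function

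$$
p'\mapsto\underline G(p^\circ(p'))-[\theta_\ell,p^\circ(p')]+\alpha_\ell\psi_\ell(p',\theta_\ell).
$$

**Step 3: Continuity in the widths.** Given $\boldsymbol\theta=(\theta_\ell)$, define $\boldsymbol p_\tau(\boldsymbol\theta)$ by solving the first equation of (4) forward in $\ell$. By convexity, $\boldsymbol\theta$ minimizes $\Phi_\tau(\boldsymbol p_\tau(\boldsymbol\theta),\cdot)$. Together with Step 2, this gives

$$
\max\inf\Phi_\tau=\max_{\boldsymbol\theta}\Phi_\tau(\boldsymbol p_\tau(\boldsymbol\theta),\boldsymbol\theta). \tag{12}
$$

The last maximum may be restricted to a compact set containing all fixed points. It is therefore continuous in $(\alpha_\ell)$, and we may let $N_\ell/N\to\alpha_\ell$. ∎

### C. Proof of Theorem 3

**Step 1: The derivative of the formula.** If all $\lambda_\ell$ vanish, then $\Phi_0=0$, and $\partial_\tau\Phi_\tau|_{\tau=0}$ is the expression in braces in (11). Inserting in (12) the $\boldsymbol\theta$ of any fixed point of $\Gamma_0$ gives the lower bound in (11).

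For the upper bound, take an optimal fixed point of $\Gamma_\tau$ and set its $\lambda_\ell$ to zero. This can only increase $\Phi_\tau$. As $\tau\downarrow0$, the limit points of these tuples are fixed points of $\Gamma_0$. Continuity of $\partial_\tau\Phi_\tau$ gives the bound.

**Step 2: A nearly typical event.** Put $Y_N=N^{-1}\log\mathcal P(\boldsymbol y|\boldsymbol H)\le C$, and fix $\varepsilon>0$. Markov's inequality with small $\tau$ gives $\mathbb P(Y_N>f_*+\varepsilon)\to0$. For $A=\{Y_N\ge f_*-\varepsilon\}$ we have

$$
e^{N\mathcal F_N(\tau)}\le e^{N\tau(f_*-\varepsilon)}+e^{CN\tau}\,\mathbb P(A).
$$

Convexity gives $\mathcal F(\tau)\ge\tau f_*$. Letting $N\to\infty$ and then $\tau\downarrow0$ shows that $\mathbb P(A)=e^{-o(N)}$.

**Step 3: Coupling.** We use two transport inequalities. A law with relative entropy $D$ from a standard Gaussian law can be coupled to it with mean squared distance at most $2D$ [16]. For a product law on $m$ coordinates, there is a coupling with mean Hamming distance at most $\sqrt{mD/2}$ [17].

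Let primes denote a copy of the network conditioned on $A$. Its relative entropy is $o(N)$. By the chain rule, the same holds for the matrices, and on average for each successive layer given the earlier ones. Couple the matrices so that $\mathbb E\|H^{(\ell)}-H'^{(\ell)}\|_F^2\to0$, and the inputs so that their mean Hamming distance is $o(N)$.

Suppose that the inputs $x,x'$ of a layer are coupled in this way. Then

$$
\mathbb E\|Hx-H'x'\|_1\le C\sqrt N\,\mathbb E\big(\|H\|_{\rm op}|x-x'|+\|H-H'\|_F|x'|\big)=o(N).
$$

The total variation distance between $\mathcal N(z,\sigma^2)$ and $\mathcal N(z',\sigma^2)$ is at most $|z-z'|/\sigma$. Combined with the second transport inequality, this couples the outputs of the layer with mean Hamming distance $o(N)$. By induction, the set $J=\{i:y_i\ne y_i'\}$ has mean size $o(N)$.

**Step 4: Comparing the likelihoods.** On $A$, the posterior given $(\boldsymbol y',\boldsymbol H')$ has density at most $e^{CN}$ with respect to the prior. Hence it satisfies $\langle|u^{(\ell)}-H'^{(\ell)}x^{(\ell)}|^2\rangle\le CN$. By Jensen's inequality,

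$$
\log\frac{\mathcal P(\boldsymbol y'|\boldsymbol H)}{\mathcal P(\boldsymbol y'|\boldsymbol H')}\ge\sum_\ell\frac{\big\langle|u^{(\ell)}-H'^{(\ell)}x^{(\ell)}|^2-|u^{(\ell)}-H^{(\ell)}x^{(\ell)}|^2\big\rangle}{2\sigma^2}\ge-o(N)
$$

in probability. Since $k$ is bounded, we also have $\mathcal P(\boldsymbol y'|\boldsymbol H)\le C^{|J|}\mathcal P(\boldsymbol y_{J^c}|\boldsymbol H)$. For each deterministic set $J$,

$$
\mathbb P\big(\mathcal P(\boldsymbol y_J|\boldsymbol y_{J^c},\boldsymbol H)\le e^{-t-\|\boldsymbol y_J\|_1}\big)\le C^{|J|}e^{-t}. \tag{13}
$$

Take $t=\varepsilon N$ and a union bound over $|J|\le\delta N$, with $\delta$ small. For our random set, $\|\boldsymbol y_J\|_1\le\sqrt{|J|}\,|\boldsymbol y|=o(N)$ in probability. It follows that $Y_N\ge f_*-3\varepsilon$ with probability tending to one. Finally, (13) applied to all coordinates bounds $\mathbb EY_N^2$, which gives convergence in $L^1$. ∎

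### D. Proof of Theorem 4(a)

For $\tau<0$ the last term of (6) is negative, and Section III no longer applies. We combine instead a Ghirlanda–Guerra identity [18], a cavity interpolation in the manner of [19], and the Aizenman–Sims–Starr scheme [20]. Constants $C$ below do not depend on $\tau\in[-\frac12,\frac12]$ or on the perturbation size $\varepsilon$. Terms $o(1)$ refer to $N\to\infty$ with $\tau$ and $\varepsilon$ fixed.

**Step 1: Stability of the equations.** Eliminating the $\theta_\ell$ from (4) gives a continuous self-map of $\prod_\ell\alpha_\ell\mathbb T$, so a solution $S_\tau$ exists by Brouwer's theorem. All solutions tend to $S_0$ as $\tau\to0$.

Fix a large $B$. For small $|\tau|$, non-degeneracy makes $\mathrm{id}-\Gamma_\tau$ uniformly bi-Lipschitz on a convex neighborhood of $S_0$ in $\mathcal D$. On the rest of $\mathcal D\cap\{|S|\le B\}$, this map is bounded away from zero by compactness. Thus $S_\tau$ is unique and Lipschitz in $\tau$. By stationarity, $\Phi_\tau(S_\tau)$ has the continuous derivative $(\partial_\tau\Phi_\tau)(S_\tau)$. In view of Theorem 2, only $\tau<0$ remains.

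Let $\Pi$ be the Euclidean projection onto $\mathcal D\cap\{|S|\le B\}$, and put $\tilde\Gamma=\Gamma_\tau\circ\Pi$. This map is bounded and Lipschitz, and

$$
|S-S_\tau|\le C\,|S-\tilde\Gamma(S)|\qquad(S\in\mathbb R^{4L},\ |S|\le B). \tag{14}
$$

For $S\in\mathcal D$ this was just shown. The general case follows because $\tilde\Gamma(S)\in\mathcal D$, so that $|S-\Pi S|\le|S-\tilde\Gamma(S)|$.

**Step 2: A perturbed system.** Allow $N$ to be real, and allow any widths $N_\ell=\alpha_\ell N+O(1)$. Take $\varepsilon<\min(1,\sigma^2/2)$ and $\omega=(\rho'_\ell,q'_\ell,\lambda'_\ell,r'_\ell)_\ell\in[\varepsilon,2\varepsilon]^{4L}$, and put $b_\ell=\sigma^2+\rho'_\ell-q'_\ell$. In the integral defining $\mathcal P(\boldsymbol y|\boldsymbol H)$, replace the Gaussian factor of layer $\ell$ by

$$
\gamma_{b_\ell}\big(u^{(\ell)}-H^{(\ell)}x^{(\ell)}-\sqrt{q'_\ell}\,\xi^{(\ell)}\big)\,\exp\Big(\sqrt{r'_\ell}\,\zeta^{(\ell)}\!\cdot x^{(\ell)}+\tfrac12(\lambda'_\ell-r'_\ell)|x^{(\ell)}|^2\Big).
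$$

Call the result $Z$, and put $\mathcal A=\log\mathbb EZ^n$, where $\mathbb E$ includes the sum over $\boldsymbol y$. Write $\operatorname{Av}$ for the uniform average over $\omega$.

Let $g^{(\ell)}$ be the argument of $\gamma_{b_\ell}$ divided by $b_\ell$. For two replicas, let $S_{12}\in\mathbb R^{4L}$ have, in layer $\ell$, the entries

$$
(\rho,q,\lambda,r)=\frac1N\big(|x^1|^2,\ x^1\!\cdot x^2,\ |g^1|^2-N_{\ell+1}/b_\ell,\ g^1\!\cdot g^2\big).
$$

Define

$$
\bar S=\langle S_{12}\rangle\in\mathcal D,\qquad T=\hat{\mathbb E}\langle|S_{12}-\bar S|^2\rangle,\qquad V=\hat{\mathbb E}\langle|S_{12}-S_\tau|^2\rangle\ge T .
$$

Without the output likelihood and the exponential factors, the vectors $\sqrt{b_\ell}\,g^{(\ell)}$ are standard Gaussian. The omitted weight lies between $\exp\big(\pm C(N+\sum_\ell\|\zeta^{(\ell)}\|_1)\big)$. Therefore $\hat{\mathbb E}\langle e^{c|g^{(\ell)}|^2}\rangle\le e^{CN}$, and the same bound holds for $\xi^{(\ell)}$ and $\zeta^{(\ell)}$.

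In particular, (8) holds. We choose $B$, independently of $\tau$ and $\varepsilon$, so that $|S_{12}|,|\bar S|\le B$ outside an event of exponentially small probability. By (8), this event contributes $o(1)$ to every estimate below. Lemma 1 gives $|\nabla_\omega\mathcal A|\le CN$, also on the segment from $0$ to $\omega$.

**Step 3: Thermal fluctuations are relatively small.** We claim that

$$
\operatorname{Av}T\le2|\tau|\operatorname{Av}V+o(1). \tag{15}
$$

Let $g$ be any one of the vectors $x^{(\ell)},g^{(\ell)}$. Let $\sqrt a\,\xi$ be its perturbing field, let $b$ be its parameter in (E) or (K), and put $R_{ij}=g^i\cdot g^j/N$. Differentiating in $b$ at fixed $a$, and in $\sqrt a$ at fixed $b$, gives

$$
\partial_b^2\mathcal A\ge\tfrac{n^2}4\operatorname{Var}|g|^2-CN,\qquad \partial_{\sqrt a}^2\,\mathcal A\ge n^2\operatorname{Var}(\xi\cdot g)-CN .
$$

The first derivatives are $O(N)$. Integrating over the cube shows that the variances of $R_{11}$ and $\xi\cdot g/N$ tend to zero on average.

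For $\phi=R_{12}-\hat{\mathbb E}\langle R_{12}\rangle$, Gaussian integration by parts gives

$$
\frac{\hat{\mathbb E}\langle\phi\ \xi\cdot g^1\rangle}{N\sqrt a}=\hat{\mathbb E}\big\langle\phi\,\big(R_{11}+R_{12}+(n-2)R_{13}\big)\big\rangle+O(N^{-1}).
$$

Hence $\operatorname{Var}R_{12}=(1+|\tau|)\operatorname{Cov}(R_{12},R_{13})+o(1)$ on average. Write the decomposition (7) as $\operatorname{Var}R_{12}=A_0+2A_1+A_2$. Then $\operatorname{Cov}(R_{12},R_{13})=A_0+A_1$, so

$$
A_1+A_2=|\tau|(A_0+A_1)+o(1)
$$

on average. Since $\hat{\mathbb E}\operatorname{var}R_{12}=2A_1+A_2$, this proves (15).

**Step 4: Adding a unit.** Add a unit to layer $\ell$, with incoming weights $h'/\sqrt N$ and outgoing weights $h/\sqrt N$. This multiplies $Z$ by $\langle\chi(z,s;b_{\ell-1},\kappa)\rangle$, where

$$
\chi(z,s;b,\kappa)=\int du\,\gamma_b(u-z)\int K_\ell(dx|u)\,e^{sx+\kappa x^2/2},
$$

$$
z=\frac{h'\cdot x^{(\ell-1)}}{\sqrt N}+\sqrt{q'_{\ell-1}}\,\xi_0,\qquad s=\frac{h\cdot g^{(\ell)}}{\sqrt N}+\sqrt{r'_\ell}\,\zeta_0,\qquad\kappa=\lambda'_\ell-r'_\ell-\frac{|h|^2}{Nb_\ell}.
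$$

The cases $\ell=1$ and $\ell=L+1$ follow the conventions of (2). Replacing $|h|^2$ by $N_{\ell+1}$ costs $o(1)$ in all expectations below. So does ignoring the effect of the new unit on $S_{12}$.

Condition on the old disorder. Let $(\bar\rho,\bar q)$ and $(\bar\lambda,\bar r)$ be the components $p_{\ell-1}$ and $\theta_\ell$ of $\bar S$. For $t\in[0,1]$, let $\chi_t$ be $\chi$ evaluated at

$$
\begin{aligned}
z_t&=\sqrt t\,z+\sqrt{(1-t)\bar q}\,\xi,& b_t&=tb_{\ell-1}+(1-t)(\sigma^2+\bar\rho-\bar q),\\
s_t&=\sqrt t\,s+\sqrt{(1-t)\bar r}\,\zeta,&\kappa_t&=t\kappa+(1-t)(\bar\lambda-\bar r).
\end{aligned}
$$

Put $\mathsf E_t[\,\cdot\,]=\mathbb E_{\rm new}[\langle\chi_t\rangle^n\langle\cdot\rangle_t]$, where $\langle\cdot\rangle_t$ is the Gibbs average with the interpolated unit. Tilted expectations in the enlarged system equal $\hat{\mathbb E}\,\mathsf E_1[\,\cdot\,]/\hat{\mathbb E}\,\mathsf E_1[1]$, up to $o(1)$.

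Let $O$ be $1$ or one of the new unit's observables $(x^1)^2$, $x^1x^2$, $(g^1)^2-1/b_t$, $g^1g^2$, where $g=(u-z_t)/b_t$. For $\phi=\phi(S_{12})$ of at most linear growth,

$$
\mathsf E_t[\phi O]=\mathbb E_{\rm new}\big[\langle\chi_t\rangle^{n-2}\langle\phi\ \partial\chi_t^1\ \partial'\chi_t^2\rangle\big],
$$

where $\partial,\partial'$ are derivatives in $(z,s)$ of order at most two.

Differentiate in $t$, integrate by parts, and use $\partial_b\chi=\frac12\partial_z^2\chi$ and $\partial_\kappa\chi=\frac12\partial_s^2\chi$. The result is a bounded number of terms, each involving at most four replicas. Each term contains $\phi$ and one coordinate of $S_{ij}+\omega-\bar S$, for some $i\ne j$. Its other factors are derivatives of $\chi_t$ and a negative power of $\langle\chi_t\rangle$. These satisfy

$$
|\partial\chi_t|\le Ce^{|s_t|+|\kappa_t|},\qquad\langle\chi_t\rangle\ge c\,e^{-\langle|s_t|\rangle-|\kappa_t|}.
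$$

For an output unit, the second bound uses $\inf k>0$. For fixed replicas with overlaps bounded by $B$, the $\mathbb E_{\rm new}$-expectation of these other factors is therefore bounded. The Cauchy–Schwarz inequality gives

$$
\hat{\mathbb E}\big|\mathsf E_1[\phi O]-\mathsf E_0[\phi O]\big|\le C\big(\hat{\mathbb E}\langle\phi^2\rangle\big)^{1/2}(\sqrt T+\varepsilon)+o(1). \tag{16}
$$

The same bounds give $\hat{\mathbb E}\,\mathsf E_1[1]\ge c$.

At $t=0$ the new unit is the scalar system (2), independent of the old configuration. If $O$ is the observable belonging to coordinate $j$ of $S_{12}$, then

$$
\mathsf E_0[\phi]=e^{\psi_\ell(\bar S)}\langle\phi\rangle,\qquad\alpha_\ell\,\mathsf E_0[\phi O]=e^{\psi_\ell(\bar S)}\langle\phi\rangle\,\Gamma_\tau(\bar S)_j . \tag{17}
$$

**Step 5: Concentration.** Fix a coordinate $j$, add a unit to the layer over which that coordinate sums, and take $\phi=(S_{12}-\tilde\Gamma(S_{12}))_j$. By exchangeability of the units, the mean of $\phi^2$ in the enlarged system equals the mean of

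$$
\phi\,\big(\alpha_\ell O-\tilde\Gamma(S_{12})_j\big),
$$

up to $o(1)$. Apply (16) and (17) to both terms. Since $\tilde\Gamma$ is Lipschitz and $|\phi|\le C|S_{12}-S_\tau|$, this mean is at most $C\sqrt V(\sqrt T+\varepsilon)+o(1)$. Here $V$ and $T$ refer to the smaller system.

Let $V_*<\infty$ be the supremum of $\limsup\operatorname{Av}V$ over all sequences of systems with $N\to\infty$ and $N_\ell=\alpha_\ell N+O(1)$. Removing a unit preserves this class. Summing over $j$ and using (14) and (15) gives

$$
V_*\le C\sqrt{|\tau|}\,V_*+C\varepsilon\sqrt{V_*}.
$$

Hence $V_*\le C\varepsilon^2$ once $|\tau|$ is below a threshold independent of $\varepsilon$.

**Step 6: Summing the increments.** By (16) and (17) with $\phi=O=1$, adding a unit to layer $\ell$ changes $\operatorname{Av}\mathcal A$ by $\psi_\ell(S_\tau)+O(\varepsilon)+o(1)$. Differentiating the weight variance $1/N$ at fixed widths gives

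$$
\partial_N\mathcal A=-\sum_\ell\hat{\mathbb E}\big\langle[\theta_\ell,p_\ell]\big\rangle,
$$

where $(p_\ell,\theta_\ell)$ are the entries of $S_{12}$. By Step 5, the average of this quantity equals its value at $S_\tau$ up to $O(\varepsilon)+o(1)$.

Pass from size $N$ to size $N+1$ by these two operations, and sum. We obtain $N^{-1}\operatorname{Av}\mathcal A=\Phi_\tau(S_\tau)+O(\varepsilon)+o(1)$. Since $|N^{-1}\mathcal A-\mathcal F_N(\tau)|\le C\varepsilon$, letting $\varepsilon\to0$ finishes the proof. ∎

### E. Proof of Theorem 4(b)

The example imitates the freezing of the random energy model [11]. Take $L=1$, $\alpha_1=1$, $\alpha_2=\alpha$, uniform inputs in $\{\pm1\}$, and

$$
k(y|u)=\tfrac12\big(1+\tfrac12y\sin\beta u\big),\qquad y=\pm1,\qquad\sigma=1/\beta .
$$

Averaging over the noise gives the channel $\frac12(1+ay\sin\beta z)$, with $a=\frac12e^{-1/2}$. Define

$$
A(s,a)=\log\frac1{2\pi}\int_0^{2\pi}(1+a\sin t)^s\,dt,\qquad E(s)=(1-s)\log2+\alpha A(s,a).
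$$

Since $A(n,a)<0$, we can choose $\alpha>0$ with $E(n)=0$. The function $E$ is strictly convex and $E(1)=0$, so $E(s)<0$ for any fixed $s\in(n,1)$.

For each $\boldsymbol y$, use $\mathbb EZ^n\le(\mathbb EZ^s)^{n/s}$, and then apply subadditivity of $t\mapsto t^s$ to the sum over inputs. As $\beta\to\infty$, this gives

$$
\limsup_N\mathcal F_N(\tau)+\tau\alpha\log2\le\frac nsE(s)+o(1). \tag{18}
$$

Now consider any solution of (4), and put $a_q=ae^{-\beta^2(1-q)/2}$. We have $\rho=1$, $r\le C\beta^2a_q^2$ and $1-q\le1/\mathbb E\cosh^n(\sqrt r\zeta)$. Moreover,

$$
\Phi_\tau+\tau\alpha\log2=\Big\{\log\mathbb E\cosh^n(\sqrt r\zeta)-\frac{nr}2-\frac{n\tau rq}2\Big\}+\alpha\log\mathbb E\big(1+a_q\sin(\beta\sqrt q\,\xi)\big)^n. \tag{19}
$$

Take a sequence of solutions with $\beta\to\infty$. After passing to a subsequence, there are two cases.

If $r$ stays bounded, then $q=\hat{\mathbb E}\tanh^2(\sqrt r\zeta)$ stays away from $1$. Hence $a_q\to0$ and $r\to0$, and (19) tends to zero.

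If $r\to\infty$, then $\mathbb E\cosh^n(\sqrt r\zeta)\ge(1-o(1))\,2^{1-n}e^{n^2r/2}$, so $r(1-q)\to0$. The term in braces is thus at least $(1-n)\log2-o(1)$. The last term is $\alpha A(n,a_q)+o(1)$, and $A(n,a_q)\ge A(n,a)$ by concavity and symmetry. So (19) is at least $E(n)-o(1)=-o(1)$.

Comparison with (18) proves the claim for all large $\beta$. ∎

### F. Extension to Coded Transmission

Let $L=1$ and $\alpha_1=1$, and put $\mathcal P(y|z)=\int k(y|u)\gamma_{\sigma^2}(u-z)\,du$. This covers Gaussian and quantized MIMO channels whose matrix is known only to the receiver. Gallager's function for one channel use is

$$
E_{0,N}(\tau)=-\frac1N\log\mathbb E_H\int Z^n\,d\nu^{\otimes N_2},\qquad Z=\mathbb E_x\big[\mathcal P(\boldsymbol y|Hx)^{1/n}\big].
$$

For Gaussian inputs, large-system asymptotics of Gallager's bound were studied in [22].

**Theorem 5.** *For $\tau>0$, $E_{0,N}(\tau)$ converges to*

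$$
E_0(\tau)=-\max_p\inf_\theta\Big\{\psi_1(\theta)-[\theta,p]+\alpha_2\log\int\nu(dy)\,\mathbb E_\xi\Big[\mathbb E_\zeta\,\mathcal P\big(y\big|\sqrt q\xi+\sqrt{\rho-q}\,\zeta\big)^{1/n}\Big]^n\Big\}.
$$

*Suppose further that $\mathcal P_X$ is uniform on $\{\pm1\}$ and that $E_0$ has derivative $R_\tau$ at some $\tau\in(0,1]$. Let $P_e(N,R)$ be the least average error probability of a code with $\lceil e^{NR}\rceil$ words in $\{\pm1\}^N$. Then the upper and lower limits in $N$ of $-N^{-1}\log P_e(N,R)$ both tend to $E_0(\tau)-\tau R_\tau$ as $R\downarrow R_\tau$.*

*Proof.* Put $w_\varepsilon=(k*\gamma_{\sigma^2-\varepsilon})^{1/n}$. Jensen's inequality and the convexity of $\log\mathcal P(y|z)+z^2/(2\sigma^2)$ give

$$
w_\varepsilon*\gamma_\varepsilon\le w_0\le e^{\varepsilon/(2n\sigma^2)}\,w_0*\gamma_\varepsilon .
$$

Apply Theorem 1, with noise variance $\varepsilon$, to the product channels formed from the two bounds. Both bounds tend to $w_0$ in $L^n(\nu)$, uniformly in $z$. This follows from $|s^{1/n}-t^{1/n}|^n\le|s-t|$ and the continuity of Gaussian laws in total variation. By Minkowski's inequality, the scalar output terms converge uniformly on $\mathbb T$, which proves the formula.

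Gallager's bound [21] states that $P_e\le\exp(-N[E_{0,N}(\tau)-\tau R])$ for $0\le\tau\le1$. For the converse we use the sphere-packing change of measure [23]. Put $\imath=\log(\mathcal P(\boldsymbol y|Hx)^{1/n}/Z)$, and define a probability law $\mathbb Q$ of $(x,\boldsymbol y,H)$ by

$$
d\mathbb P/d\mathbb Q=e^{\tau\imath-NE_{0,N}(\tau)}.
$$

Differentiation gives $NE_{0,N}'=\mathbb E_{\mathbb Q}\imath$ and $-NE_{0,N}''\ge\operatorname{Var}_{\mathbb Q}(\imath)/n$. By concavity and the mean value theorem, there are $\tau_N\to\tau$ with $E'_{0,N}(\tau_N)\to R_\tau$ and $E_{0,N}''(\tau_N)=o(N)$. Using $\tau_N$ to define $\mathbb Q$, we get $\imath/N\to R_\tau$ in $\mathbb Q$-probability.

Changing the signs of the columns of $H$ shows that $x$ is uniform under $\mathbb Q$ and that $\imath$ is independent of $x$. Also, $\mathbb Q(\boldsymbol y,H|x)=e^{\imath}\,\mathbb Q(\boldsymbol y,H)$. So for any code used on the channel $\mathbb Q$, the probability of correct decoding together with $\imath\le N(R_\tau+\delta)$ is at most $e^{N(R_\tau+\delta-R)}$.

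For $R>R_\tau$, an error therefore occurs with $\mathbb Q$-probability tending to one. Changing the measure back gives $P_e\ge\exp(-N[E_0(\tau)-\tau R_\tau+o(1)])$. ∎

## V. Conclusions

For the ML-GLM of Section II, replica symmetry, continuation to real $\tau>0$, and the exchange of limits at $\tau=0$ all give the correct answer, at every depth and every positive noise level. The reason is the positivity in (6), which holds whether or not $\tau$ is an integer. That positivity is lost below zero. The formula then persists near zero under the hypotheses of Theorem 4(a), and can fail without them.

Two questions are not settled here. One is the behavior at small negative $\tau$ when the fixed point equations have several solutions, or when the output channel is not finite and strictly positive. The other is the extension to unbounded signals and to layers without pre-activation noise.
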